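# Saddle points as limit points of a trust-region method that backtracks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Zhou minimize subject to bounds by backtracking along a rejected trust-region step instead of solving the subproblem again. We ask whether their method, with exact Hessians and exact subproblem solutions, keeps the second-order guarantee of trust-region methods. It does not, and we determine how much is lost. Let $r_1<1<r_2$ be the factors that reduce and enlarge the radius. For a $C^2$ objective with a compact level set, the asymptotic fraction of iterates near a compact set of strict saddles with strict complementarity is at most $\ln r_2/\ln(r_2/r_1)$. This constant is best possible, already for polynomials in two variables and open sets of starting points. If the radius is started at a positive floor and never allowed below it, all limit points can be strict saddles. Including curvature in the line-search test excludes such limit points in both cases.

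*Key words:* bound constraints, trust-region method, backtracking, strict saddle, second-order convergence.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } l\le x\le u, \tag{1.1}$$

where $f:R^n\to R$, $l<u$, and the bounds may be infinite. We write $X$ for the feasible set and $X^0$ for its interior.

An important reason for using trust regions is their treatment of negative curvature. For unconstrained problems with exact Hessians and sufficiently accurate steps, every limit point satisfies the second-order necessary conditions, provided that the radius is enlarged after very successful steps (see [3, Section 6.6] and the earlier work [8], [12]). Coleman and Li [2] obtained second-order results for (1.1) under strict complementarity. The influence of the radius rule on second-order convergence has recently been studied in [11].

Nocedal and Yuan [10] proposed to backtrack along a rejected step, so that each iteration needs one subproblem. Tong and Zhou [13] combined this idea with the subproblem of [2] and the Armijo test, and proved first-order convergence. Gertz [5], [6] studied unconstrained combinations whose line search contains a curvature term, a device going back to McCormick [7]. For gradient descent with a modified Armijo rule, almost-sure avoidance of convergence to strict saddles is proved in [9]. We know of no work that decides whether a trust-region method with the plain Armijo test can accumulate at a strict saddle.

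One might expect that it cannot, since backtracking lowers $f$ at iterations where the traditional method stands still. However, near a saddle the trial step is long and can be almost orthogonal to the gradient. The Armijo test then accepts a long move with a negligible decrease. For the method of [13], with exact Hessians and exact subproblem solutions, we prove the following. Strict complementarity is part of our definition of a strict saddle.

* If $f\in C^2$ has a compact level set, the asymptotic fraction of iterates near a compact set of strict saddles is at most
$$\nu=\frac{\ln r_2}{\ln (r_2/r_1)}<1, \tag{1.2}$$
where $r_1<1<r_2$ are the radius factors (Theorem 4.1).
* When $\Delta_0=\Delta_{\max}$ and the bounds are absent or distant enough, every rational fraction in $(0,\nu]$ occurs for some polynomial in two variables, on an open set of starting points. The value $\nu=1/2$ also occurs with the constants used in the experiments of [13] (Theorem 5.1). For a suitable $C^\infty$ objective, a saddle remains a limit point when the constants are perturbed (Theorem 5.2).
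* If the radius starts at a floor $\Delta_{\min}$ and is kept above it, then on any sufficiently large bounded square there is a polynomial of degree six for which all limit points are strict saddles, again on an open set of starting points (Theorem 5.3).

The upper bound adapts standard arguments. The main contribution is the construction showing that it cannot be improved.

Section 2 contains the preliminaries and Section 3 the algorithm. The convergence results are in Section 4 and the examples in Section 5. Norms are Euclidean unless indicated, and a subscript $k$ denotes evaluation at $x_k$.

## 2. Preliminaries

Let $g=\nabla f$. At $x\in X$, the sign of $g_i$ selects the bound $l_i$ if $g_i\ge0$ and the bound $u_i$ if $g_i<0$. Let $v_i$ be the distance from $x_i$ to the selected bound if this bound is finite, and $v_i=1$ otherwise. Put $D=\operatorname{diag}(\sqrt{v_i})$. Then $x$ is a KKT point if and only if $Dg=0$ (see [2]).

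For $x\in X^0$ let

$$C=\operatorname{diag}(\kappa_i|g_i|),\qquad B=\nabla^2f+C,$$

where $\kappa_i=1/v_i$ if the selected bound is finite. If it is infinite, [13] takes $\kappa_i=1$ and [2] takes $\kappa_i=0$. All our results hold with either convention. The subproblem is

$$\text{minimize } \psi_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to } \|D_k^{-1}s\|\le\Delta_k. \tag{2.1}$$

We use the following standard result (see [8]).

**Proposition 2.1** *If $s_k$ is a global solution of (2.1), there is $\lambda_k\ge0$ such that*

$$(B_k+\lambda_kD_k^{-2})s_k=-g_k,\qquad B_k+\lambda_kD_k^{-2}\succeq0, \tag{2.2}$$

*and $\|D_k^{-1}s_k\|=\Delta_k$ if $\lambda_k>0$.*

It follows that $g_k^Ts_k<0$ when $g_k\ne0$, and that

$$\psi_k(\tau s_k)=\left(\tau-\tfrac12\tau^2\right)g_k^Ts_k-\tfrac12\lambda_k\tau^2\Delta_k^2. \tag{2.3}$$

Also, for every $d$ with $g_k^Td\le0$,

$$\psi_k(td)=t^2\psi_k(d)+t(1-t)g_k^Td\le t^2\psi_k(d),\qquad 0\le t\le1. \tag{2.4}$$

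At a KKT point $\bar x$, an index $i$ is *free* if $l_i<\bar x_i<u_i$ and *active* otherwise. Strict complementarity means that $g_i(\bar x)\neq0$ for every active $i$. The reduced Hessian is the principal submatrix of $\nabla^2f(\bar x)$ on the free indices. A KKT point with strict complementarity is called a *strict saddle* if its reduced Hessian has a negative eigenvalue, and *regular* if its reduced Hessian is nonsingular. We put

$$Z=\{x\in X\mid x\text{ is a strict saddle or is not a KKT point}\}.$$

## 3. The algorithm

The following is the algorithm of [13] with exact Hessians, exact subproblem solutions and zero tolerance.

**Algorithm 3.1**

Step 0. Choose $x_0\in X^0$, $\beta,\theta_l\in(0,1)$, $\mu\in(0,1/2)$, $0<\eta_1<\eta_2<1$, $0<r_1<1<r_2$ and $0<\Delta_0\le\Delta_{\max}$. Set $k=0$.

Step 1. Stop if $D_kg_k=0$. Otherwise find a global solution $s_k$ of (2.1), and put $s_k^c=-\Delta_kD_k^2g_k/\|D_kg_k\|$.

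Step 2. For each $s\in\{s_k,s_k^c\}$, minimize $\psi_k(\tau s)$ over the $\tau\in[0,1]$ with $x_k+\tau s\in X$. Take $\theta\in[\theta_l,1]$ with $x_k+\theta\tau s\in X^0$, using $\theta=1$ if possible. Of the two vectors $\theta\tau s$, let $d_k$ be the one with the smaller value of $\psi_k$, preferring the first in a tie.

Step 3. Compute
$$\rho_k=\frac{f_k-f(x_k+d_k)-\frac12d_k^TC_kd_k}{-\psi_k(d_k)}.$$
If $\rho_k<\eta_1$, go to Step 4. Otherwise the iteration is *accepted* and $x_{k+1}=x_k+d_k$. Take $\Delta_{k+1}=\min\{r_2\Delta_k,\Delta_{\max}\}$ if $\rho_k\ge\eta_2$, and $\Delta_{k+1}\in[r_1\Delta_k,\Delta_k]$ if not. Go to Step 5.

Step 4. The iteration is *rejected*. Let $t_k$ be the first of $\beta,\beta^2,\dots$ that satisfies
$$f_k-f(x_k+td_k)\ge-\mu t\,g_k^Td_k. \tag{3.1}$$
Put $x_{k+1}=x_k+t_kd_k$. Take $\Delta_{k+1}\in[\|x_{k+1}-x_k\|,r_1\Delta_k]$, or $\Delta_{k+1}=r_1\Delta_k$ if this interval is empty.

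Step 5. Increase $k$ by one and return to Step 1.

**Remarks**

1. We exclude the extreme values $\eta_2=1$ and $r_2=1$ allowed in [13], so that small radii do grow. The rules for an empty interval and for $\theta=1$ settle choices left open there.

2. Both $s_k$ and $s_k^c$ are descent directions. Hence $g_k^Td_k<0$ and $\psi_k(d_k)<0$, the line search terminates, and $f_{k+1}<f_k$. By (2.3), $d_k=s_k$ whenever $x_k+s_k\in X^0$.

3. A constant $\Delta_{\min}\in(0,\Delta_0]$ is listed in [13] but does not appear in the updates. Its natural use, in the spirit of [4], is to replace each $\Delta_{k+1}$ by $\max\{\Delta_{k+1},\Delta_{\min}\}$. We call this the algorithm *with a floor*. There is no floor unless we say so.

## 4. Second-order convergence for Algorithm 3.1

In this section the algorithm is assumed not to stop, and the following assumptions hold.

**AS.1** $f\in C^2(X)$.

**AS.2** The set $\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

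Thus $f_k$ decreases to a finite limit $f_*$. We first estimate the model decrease near $Z$, in the manner of [2].

**Lemma 4.1** *For each $\bar x\in Z$ there are a ball $U$ centered at $\bar x$ and constants $M,c_1>0$ such that $x_k\in U$ implies*

$$\|d_k\|\le M\Delta_k,\qquad -\psi_k(d_k)\ge c_1\Delta_k^2. \tag{4.1}$$

*Proof.* The quantities $D$, $g$, $\nabla^2f$ and $DBD$ are bounded near $\bar x$. This gives the first inequality. By (2.4), the factor $\theta$ retains at least the fraction $\theta_l^2$ of the model decrease. So it suffices to find a feasible point on one of the two segments of Step 2 with decrease at least a constant times $\Delta_k^2$.

Case I: $\bar x$ is not a KKT point. For some $i$, both $g_i$ and $v_i$ are nonzero and continuous at $\bar x$. Hence $\|Dg\|\ge\epsilon>0$ nearby. Let $e=s_k^c/\Delta_k$. Then $x_k+\tau e\in X$ for $0\le\tau\le\|D_kg_k\|/\|g_k\|_\infty$, and

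$$\psi_k(\tau e)\le-\epsilon\tau+\tfrac12\|D_kB_kD_k\|\tau^2.$$

For a small constant $\tau_0>0$, the choice $\tau=\min\{\Delta_k,\tau_0\}$ is feasible and gives a decrease of at least $\epsilon\tau/2$. This suffices because $\Delta_k\le\Delta_{\max}$.

Case II: $\bar x$ is a strict saddle. Take $e$ supported on the free indices with $e^T\nabla^2f(\bar x)e<0$. For these indices, $g_i(\bar x)=0$ and $v_i$ is bounded away from zero near $\bar x$. So (2.2) gives

$$\lambda_k\ge-e^TB_ke/\|D_k^{-1}e\|^2\ge\lambda_0>0$$

when $x_k$ is near $\bar x$. For an active index $i$, $v_i$ is the distance to the active bound and $|g_i|$ is bounded away from zero. Omitting $k$, row $i$ of (2.2) reads

$$(|g_i|+\lambda)s_i/v_i=-g_i-(\nabla^2f\,s)_i,$$

so $|s_i|/v_i$ is bounded. The distances to all other bounds are bounded away from zero, and $s_k$ is bounded. Therefore $x_k+\tau_0s_k\in X$ for a constant $\tau_0\in(0,1]$. By (2.3), the decrease at this point is at least $\frac12\lambda_0\tau_0^2\Delta_k^2$. □

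The next lemma uses the radius-growth argument of [3, Section 6.6].

**Lemma 4.2** *For each $\bar x\in Z$ there are a neighborhood $V$ of $\bar x$, a number $\delta>0$ and an index $k_0$ such that every iteration $k\ge k_0$ with $x_k\in V$ is rejected and has $\Delta_k\ge\delta$.*

*Proof.* Let $x_k\in U$ and $0<t\le1$. By (2.4) and (4.1),

$$-\psi_k(td_k)\ge c_1t^2\Delta_k^2. \tag{4.2}$$

The second-order Taylor remainder of $f$ along $td_k$ is $o(t^2\Delta_k^2)$, uniformly as $t\Delta_k\to0$. Hence there is $\delta>0$ such that $t\Delta_k\le\delta$ implies

$$f_k-f(x_k+td_k)-\tfrac12t^2d_k^TC_kd_k\ge-\max\{\eta_2,\mu\}\,\psi_k(td_k). \tag{4.3}$$

Let $V$ be the open ball concentric with $U$ of half the radius. Decrease $\delta$ so that $r_2\delta\le\Delta_{\max}$ and $M\delta r_2/(r_2-1)$ is less than the radius of $V$.

Suppose that $x_k\in V$ and $\Delta_k<\delta$. Let $j\ge0$ be the largest integer with $r_2^j\Delta_k<\delta$. By induction and (4.3), the iterations $k,\dots,k+j$ start in $U$, are accepted, and multiply the radius by $r_2$. Indeed, their total length is at most $M\delta r_2/(r_2-1)$. The last has radius at least $\delta/r_2$. Since $C\succeq0$, we obtain

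$$f_k-f_*\ge\eta_1c_1\delta^2/r_2^2.$$

The same inequality holds if $x_k\in V$, $\Delta_k\ge\delta$ and iteration $k$ is accepted. It is false for all large $k$. □

**Theorem 4.1** *Let $Y\subset Z$ be compact and let $\nu$ be given by (1.2). Under AS.1 and AS.2, there are a neighborhood $V$ of $Y$ and a constant $c_0$ such that*

$$\#\{j<k\mid x_j\in V\}\le\nu k+c_0\quad\text{for all }k. \tag{4.4}$$

*Proof.* A finite covering gives a neighborhood $V$ of $Y$ and numbers $\delta,k_0$ with the property in Lemma 4.2. Let $j<k$ be the last index with $x_j\in V$. We may assume that it exists and that $j\ge k_0$. Let $N$ be the number of rejections before iteration $j$. Counting as in complexity analysis [1], we have

$$\delta\le\Delta_j\le\Delta_0r_1^Nr_2^{j-N},\qquad\text{so}\qquad N\le\nu j+\frac{\ln(\Delta_0/\delta)}{\ln(r_2/r_1)}.$$

The left side of (4.4) is at most $k_0+N+1$. □

**Corollary 4.1** *Under AS.1 and AS.2, some limit point of $\{x_k\}$ is a KKT point that is not a strict saddle. If all KKT points are regular, then $\{x_k\}$ converges to a strict local minimizer.*

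*Proof.* The set of limit points is compact, and each of its neighborhoods contains all but finitely many iterates. Since $\nu<1$, Theorem 4.1 shows that some limit point $\bar x$ lies outside $Z$.

If $\bar x$ is regular, its reduced Hessian is positive definite, so it is a strict local minimizer. As $x\to\bar x$, the active rows and columns of $D\nabla^2fD$ tend to zero, while the active diagonal entries of $DCD$ have positive limits. Hence $DBD\succeq\lambda_0I$ near $\bar x$ for some $\lambda_0>0$. There, $\psi_k(d_k)<0$ gives $\|D_k^{-1}d_k\|\le2\|D_kg_k\|/\lambda_0$. Thus the step tends to zero as its starting point tends to $\bar x$.

Fix a closed ball about $\bar x$ on whose feasible part $\bar x$ is the only minimizer. Steps from any sufficiently small concentric open ball end in the fixed ball. Since $f_k\to f(\bar x)$, late iterates avoid the compact shell between the two balls. So they eventually stay in the small ball, and $x_k\to\bar x$. □

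A curvature term of the kind used in [5], [7] restores the full guarantee.

**Theorem 4.2** *Replace (3.1) by $f_k-f(x_k+td_k)\ge-\mu\psi_k(td_k)$. Under AS.1 and AS.2, with or without a floor, every limit point is a KKT point that is not a strict saddle.*

*Proof.* The new search terminates and decreases $f$, so Lemmas 4.1 and 4.2 remain valid. With a floor, take $\delta\le\Delta_{\min}$ in the latter. Let $\bar x\in Z$, $k\ge k_0$ and $x_k\in V$. The iteration is rejected and $\Delta_k\ge\delta$. By (4.3), the new test holds whenever $t\Delta_k\le\delta$, so $t_k\Delta_k\ge\beta\delta$. Then (4.2) gives $f_k-f_{k+1}\ge\mu c_1\beta^2\delta^2$, which can happen only finitely often. □

Lemma 4.2 also applies to the traditional method, which keeps $x_{k+1}=x_k$ after a rejection. For that method it excludes all limit points in $Z$, since a late iterate in $V$ would be rejected until its radius fell below $\delta$. The behavior found in the next section is therefore caused by backtracking.

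## 5. Examples

For $n=1$ a strict saddle is a local maximizer. It cannot be a limit point, because $f_k>f_*$. We therefore take $n=2$, write $x=(z,y)$, and let $X=[-L,L]^2$, where $L=\infty$ means $X=R^2$. Our objectives have the form

$$f(z,y)=P(z)+\tfrac12Q(z)y^2+S(z)y^3+y^6 \tag{5.1}$$

with smooth $P,Q,S$. Numerical subscripts on $g,s,v,B$ now denote components.

Put $v_\pm(z)=L\pm z$ if $L<\infty$ and $v_\pm\equiv1$ otherwise, and let $v_0=v_\pm(0)$. When $\pm g_i>0$, the numbers $v_i$ and $\kappa_i$ are given by smooth functions $v_\pm$ and $\kappa_\pm$ of the $i$th coordinate.

The first lemma describes a backtracked step away from a saddle $(a,0)$. Suppose that

$$|a|<L,\qquad P(a)=P'(a)=0,\qquad P''(a)=-\gamma<0,\qquad Q(a)>0.$$

Let $w$ range over a compact interval $W$ on which $\frac12Q'(a)-\gamma w\ne0$, and let $v=v_\pm$ according to the sign of this expression. For a radius $\Delta$ and $t=\beta^i$ with $i\ge1$, define

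$$\omega=\frac{Q(a)}{Q(a)+\gamma v(a)/v_0},\qquad h=\gamma w+\left(\omega-\tfrac12\right)Q'(a),$$

$$\bar s=\Delta\sqrt{v(a)},\qquad a'=a+t\bar s,\qquad c=1-t\omega\left(1+\frac{\bar sQ'(a)}{Q(a)}\right).$$

**Lemma 5.1** *Assume that $a+\bar s<L$, that $P(a+\beta^j\bar s)>0$ for $0\le j<i$, and that $P(a')=P'(a')=0$. Assume also that, on $W$, $h>0$ and*

$$Q(a)-c^2Q(a')>2\mu t\,\bigl(h\bar s+\omega Q(a)\bigr). \tag{5.2}$$

*Then, for $w\in W$ and all small $y\neq0$, the iteration at $(a+wy^2,y)$ with radius $\Delta$ is rejected. It moves to a point $(z^+,y^+)$ with $y^+=cy+O(y^2)$ and*

$$z^+=a'+\left[\left(1+\frac{t\bar s\,v'(a)}{2v(a)}\right)w-\frac{\bar s(1-c)^2}{2tv_0\Delta^2}\right]y^2+O(|y|^3). \tag{5.3}$$

*Proof.* Uniformly for $w\in W$,

$$g_1=\left(\tfrac12Q'(a)-\gamma w\right)y^2+O(|y|^3),\qquad g_2=Q(a)y+O(y^2),$$

$$B_{11}=-\gamma+O(y^2),\qquad B_{12}=Q'(a)y+O(y^2),\qquad B_{22}=Q(a)+O(|y|).$$

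In particular, $v_1=v(z)$ and $v_2=v_0+O(|y|)$. Since $B$ is indefinite, a solution $s$ of (2.1) satisfies

$$s_1^2=v(z)\left(\Delta^2-s_2^2/v_2\right). \tag{5.4}$$

The second row of (2.2) gives

$$s_2=-\frac{g_2+B_{12}s_1}{B_{22}+\lambda/v_2}=O(|y|).$$

Hence $|s_1|=\bar s+O(y^2)$, and the first row gives $\lambda=\gamma v(a)+O(y^2)$. Eliminating $s_2$, we get

$$\left(B_{11}+\frac\lambda{v_1}-\frac{B_{12}^2}{B_{22}+\lambda/v_2}\right)s_1=-g_1+\frac{B_{12}g_2}{B_{22}+\lambda/v_2}=hy^2+O(|y|^3).$$

The factor on the left is a Schur complement of a positive semidefinite matrix. Thus $s_1>0$, and

$$s_2=-\frac{1-c}{t}\,y+O(y^2),\qquad -g^Ts=\bigl(h\bar s+\omega Q(a)\bigr)y^2+O(|y|^3).$$

The point $x+s$ is interior, so the trial step is $s$. For $0\le j<i$ we have $f(x+\beta^js)-f(x)\to P(a+\beta^j\bar s)>0$. Hence the iteration is rejected and the factors $\beta,\dots,\beta^{i-1}$ fail (3.1). Finally,

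$$f(x)-f(x+ts)=\tfrac12\bigl(Q(a)-c^2Q(a')\bigr)y^2+O(|y|^3),$$

so $t$ passes (3.1) by (5.2). Expanding the square root of (5.4) gives (5.3). □

These estimates are also locally uniform in $\Delta$ and $\beta$, as long as the hypotheses hold.

To apply Lemma 5.1 repeatedly, we must return to the saddle with an error $O(y^2)$ in $z$. The next lemma achieves this by a long Newton step from near a degenerate stationary point.

**Lemma 5.2** *Let $-L<b<a<L$, $m=a-b$, $\epsilon>0$ and $\sigma=\pm1$. There are smooth functions $\tilde Q,\tilde S$ near $a$, with $\tilde Q(a)=1$, that have the following property. Suppose that*

$$P,\quad Q-\tilde Q,\quad S-\tilde S\quad\text{are } O((z-a)^6), \tag{5.5}$$

*and that $P(b)=P'(b)=0$, $Q(b)=1$. Let $(z,y)\to(a,0)$ with $\sigma y>0$ and $|z-a|\le|y|$. Then $B$ is eventually positive definite, and the step $s=-B^{-1}g$ and its ratio $\rho$ satisfy*

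$$z+s_1=b+O(y^2),\qquad \frac{y+s_2}{y}\to-\epsilon m,\qquad \rho\to\frac{1-\epsilon^2m^2-\frac12\kappa_-(a)\epsilon m^2}{1+\frac12\epsilon m}. \tag{5.6}$$

*If the functions in (5.5) vanish near $a$, the condition $|z-a|\le|y|$ is not needed.*

*Proof.* First consider $F=\frac12Q(z)y^2+S(z)y^3$ in place of $f$, with

$$Q(a)=1,\qquad Q'(a)=-\epsilon,\qquad S(a)=S'(a)=0. \tag{5.7}$$

Near $(a,0)$, and for $\sigma y>0$, we have $g_1<0$ and $\sigma g_2>0$. Therefore

$$B_{22}=Q+6Sy+\sigma\kappa_\sigma(y)\,y\,(Q+3Sy).$$

Elimination of $s_2$ from $Bs=-g$ gives $Es_1=-G$, where

$$G=\frac{g_1-B_{12}g_2/B_{22}}{y^2}=\tfrac12Q'+S'y-\frac{(Q'+3S'y)(Q+3Sy)}{B_{22}},$$

$$E=\frac{B_{11}-B_{12}^2/B_{22}}{y^2}=\tfrac12Q''+S''y-\kappa_-(z)\left(\tfrac12Q'+S'y\right)-\frac{(Q'+3S'y)^2}{B_{22}}.$$

The right sides are smooth across $y=0$, and

$$E-\frac G{z-b}=\tfrac12Q''+S''y+\Phi(z,y,Q,Q',S,S')$$

with $\Phi$ smooth. The equations

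$$Q''=-2\Phi|_{y=0},\qquad S''=-\partial_y\Phi|_{y=0}$$

form a system of ordinary differential equations in normal form. Let $\tilde Q,\tilde S$ be its local solution with the data (5.7).

For this solution, $E=G/(z-b)+O(y^2)$, $G(a,0)=\epsilon/2$ and $E(a,0)=\epsilon/(2m)>0$. Hence $B$ is positive definite and $s_1=b-z+O(y^2)$. The second row of $Bs=-g$ gives $s_2/y\to-(1+\epsilon m)$.

Under either set of hypotheses, $f-F$ has value $O(y^6)$, gradient $O(|y|^5)$ and Hessian $O(y^4)$. Passing from $F$ to $f$ therefore preserves the signs of $g_1,g_2$ and changes $E$ and $G$ by $O(y^2)$. So the conclusions above hold for $f$. Finally,

$$\frac{-2\psi(s)}{y^2}=\frac{-g^Ts}{y^2}\to1+\frac{\epsilon m}2,\qquad \frac{s^TCs}{y^2}\to\frac{\kappa_-(a)\epsilon m^2}2,$$

and $2\bigl(f(x)-f(x+s)\bigr)/y^2\to1-\epsilon^2m^2$. These limits give the limit of $\rho$. □

We now join the two kinds of steps into a cycle.

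**Theorem 5.1** *Let $\Delta_0^2<L\le\infty$. Let $p\ge1$ and $q\ge2$ be integers, with $q$ even, such that*

$$\min\{r_1^pr_2^q\Delta_0,\Delta_{\max}\}=\Delta_0, \tag{5.8}$$

*and let Step 4 take $\Delta_{k+1}=r_1\Delta_k$. Then there are a coercive polynomial $f$, distinct points $\bar x_0,\dots,\bar x_{p+q-1}\in X^0$ and a nonempty open set $\Omega\subset X^0$ such that, for every $x_0\in\Omega$,*

$$\lim_{i\to\infty}x_{j+(p+q)i}=\bar x_j,\qquad 0\le j<p+q.$$

*The first $p$ of these points are regular strict saddles. The other $q$ are strict local minimizers.*

*Proof.* We take $\bar x_j=(a_j,0)$ and make our choices in the following order.

*The points.* Put $a_0=0$. For $0\le j<p$ let

$$\bar s_j=r_1^j\Delta_0\sqrt{v_+(a_j)},\qquad t_j=\beta^{i_j},\qquad \ell_j=t_j\bar s_j,\qquad a_{j+1}=a_j+\ell_j.$$

Choose the integers $i_j\ge1$ successively, so that $\ell_0$ is small and $\ell_j\le(1-\beta)\ell_{j-1}$ for $j\ge1$. Then $a_p-a_j<\ell_j/\beta$. Hence all the numbers

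$$a_j+\beta^i\bar s_j,\qquad 0\le j<p,\quad 0\le i<i_j, \tag{5.9}$$

exceed $a_p$. Since $\Delta_0^2<L$ and $a_p<\ell_0/\beta$, a small enough $\ell_0$ makes them less than $L$. It also ensures

$$\max\left\{a_p,\ a_p/\sqrt{v_-(a_p)}\right\}<r_1^p\Delta_0. \tag{5.10}$$

Choose further points $a_p>a_{p+1}>\dots>a_{p+q}=0$, avoiding $a_1,\dots,a_{p-1}$.

*The number $\epsilon$.* Take $\epsilon\in(0,1/4)$ so small that two requirements hold.

(i) For $p\le j<p+q$, with $a=a_j$ and $m=a_j-a_{j+1}$, we have $\epsilon m<1$ and the limit of $\rho$ in (5.6) exceeds $\eta_2$.

(ii) For $j<p$, all $\omega\in[1-\epsilon,1]$ and all $h\in[0,\epsilon]$, the number $c=1-t_j\omega(1+\epsilon\bar s_j)$ satisfies

$$\tfrac12(1-t_j)<c<1-\tfrac12t_j,\qquad 1-c^2>2\mu t_j(h\bar s_j+\omega). \tag{5.11}$$

This is possible because all the inequalities are strict at $\epsilon=0$. The last one then reads $2-t_j>2\mu$.

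*The polynomials.* For $p\le j<p+q$, apply Lemma 5.2 with $a=a_j$, $b=a_{j+1}$ and $\sigma=(-1)^{j-p}$. By Hermite interpolation, choose polynomials $Q,S$ that agree with the resulting $\tilde Q,\tilde S$ through order five at these points. Require also that $Q(a_j)=1$ and $Q'(a_j)=\epsilon$ for $j<p$.

Choose a polynomial $P_0$ that equals $1$ at the numbers (5.9) and satisfies

$$P_0(z)=\begin{cases}-\frac12(z-a_j)^2+O(|z-a_j|^3),&0\le j<p,\\ (z-a_j)^6+O(|z-a_j|^7),&p\le j<p+q.\end{cases}$$

By adding a high even power of a polynomial that vanishes at all the nodes, we give $P_0$ a positive leading coefficient and an even degree larger than $2\max\{\deg Q,\deg S\}$. Let $P=\gamma P_0$ with $0<\gamma\le1$. Young's inequality shows that (5.1) is coercive. Its Hessian at $\bar x_j$ is $\operatorname{diag}(-\gamma,1)$ for $j<p$, and the other $\bar x_j$ are strict local minimizers.

*The number $\gamma$.* Write an iterate near a saddle as $(a_j+wy^2,y)$. The bounds in (5.5) are uniform in $\gamma\in(0,1]$. So, by (5.6), the step from near $\bar x_{p+q-1}$ arrives near $\bar x_0$ with $|w|<K_0$, where $K_0$ does not depend on $\gamma$. By (5.3) and (5.11), a step of Lemma 5.1 with sufficiently small $y$ gives $|w^+|\le K(1+|w|)$, where $K$ does not depend on $\gamma$ either.

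Put $K_{j+1}=K(1+K_j)$. Choose $\gamma$ so small that $\gamma K_j\le\epsilon/8$ and $\omega\ge1-\epsilon$ at each saddle. For $|w|\le K_j$ we then have $\epsilon/2-\gamma w>0$ and $0<h\le\epsilon$. By (5.11), Lemma 5.1 applies at $a_j$ with $W=[-K_j,K_j]$, $v=v_+$ and radius $r_1^j\Delta_0$.

*The cycle.* Let

$$\Omega=\{(z,y)\mid |z|<K_0y^2,\ 0<y<\delta\}$$

with $\delta$ sufficiently small, and start in $\Omega$ with radius $\Delta_0$. By Lemma 5.1, the first $p$ iterations are rejected. They lead to a point with $z=a_p+O(y^2)$ and $y>0$, with radius $r_1^p\Delta_0$. The intervals in Step 4 are nonempty by (5.10).

Now Lemma 5.2 applies $q$ times. Each time, $|z-a_j|=O(y^2)\le|y|$, and the sign of $y$ is the prescribed $\sigma$. By (5.10), the Newton step lies inside the trust region, so it is the trial step. By (i), it is accepted with $\rho>\eta_2$.

After these steps the radius is $\Delta_0$ by (5.8), and $y>0$ because $q$ is even. Every step multiplies $|y|$ by at most a fixed number less than one. So the iterate is again in $\Omega$, and the theorem follows by induction. □

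If $\Delta_0=\Delta_{\max}$, condition (5.8) says exactly that $p/(p+q)\le\nu$. Every rational number in $(0,\nu]$ has this form with $q$ even. Hence **the constant $\nu$ in Theorem 4.1 cannot be lowered**, for any $r_1$ and $r_2$.

The experiments in [13] use $r_1=1/2$, $r_2=2$, $\Delta_0=3$ and bounds $\pm10$. Theorem 5.1 applies to these values with $p=q=2$, so half of the iterates approach saddles.

The polynomial above depends on the constants of the algorithm. For smooth functions no exact matching is needed.

**Theorem 5.2** *Let $\Delta_{\max}^2<L\le\infty$. There are a coercive $f\in C^\infty(R^2)$ and a nonempty open set of starting points from which a regular strict saddle is a limit point. For the same $f$ and the same set, this holds for every choice of radii in Step 4 and all admissible constants in Step 0 sufficiently close to the given ones.*

*Proof.* Repeat the construction with $p=1$, $\bar s_0=\Delta_{\max}\sqrt{v_0}$ and $a_1=\beta\bar s_0$. Put

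$$\delta_1=\tfrac12\min\{\Delta_0,r_1\Delta_{\max},a_1\}.$$

Space $a_1,\dots,a_{q+1}=0$ equally. In place of (5.8) and (5.10), take $q$ even and so large that

$$r_2^q\delta_1>\Delta_{\max},\qquad \frac{a_1}{q\sqrt{v_-(a_1)}}<\delta_1.$$

Before choosing $\gamma$, modify $P_0,Q,S$ near $a_1$ by a smooth cutoff, so that the functions in (5.5) vanish near $a_1$.

Start in $\Omega=\{|z-a_1|<\delta,\ 0<y<\delta'\}$ with any radius larger than $\delta_1$. For small $\delta$ and $\delta'$, Lemma 5.2 gives $q$ accepted steps. They end near the saddle with $|w|<K_0$ and radius $\Delta_{\max}$. Lemma 5.1 then returns the iterate to $\Omega$, provided that $\delta'$ is small relative to $\delta$. Every radius allowed in Step 4 exceeds $\delta_1$, so the cycle repeats and $y\to0$.

All the inequalities needed persist under a small change of the constants. The only equalities that involve the constants are $P(a')=P'(a')=0$. These persist because $a'$ stays near $a_1$, where $P$ vanishes identically. □

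Both constructions use the rule of [13] that enlarges the radius even after an interior step. They also contain KKT points that are not regular, which is unavoidable by Corollary 4.1. With a floor, neither feature is needed.

**Theorem 5.3** *Consider Algorithm 3.1 with a floor, where $\Delta_0=\Delta_{\min}$ and $\Delta_{\min}^2<L<\infty$. There are $0<a<b<L$ and $\epsilon>0$ such that all KKT points of*

$$f(z,y)=(z^2-a^2)^2(z^2-b^2)+\tfrac12\epsilon y^2+y^6$$

*are regular and, for a nonempty open set of starting points,*

$$x_{2k}\to(-a,0),\qquad x_{2k+1}\to(a,0).$$

*Both limits are strict saddles.*

*Proof.* Let $\Delta=\Delta_{\min}$. Let $a>0$ solve $2a=\beta\Delta\sqrt{L+a}$, and put $\bar s=\Delta\sqrt{L+a}$. Then $a<\bar s-a<L$. Choose $b\in(a,\bar s-a)$. For $P=(z^2-a^2)^2(z^2-b^2)$,

$$P'(z)=2z(z^2-a^2)(3z^2-a^2-2b^2).$$

Its five zeros are simple and lie in $(-b,b)$. Hence the KKT points are interior and regular. Moreover, $P''(\pm a)=-\gamma$ with $\gamma=8a^2(b^2-a^2)>0$, and $P(\bar s-a)>0$.

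We apply Lemma 5.1 at $-a$, with $w>0$, $v=v_-$, $t=\beta$ and $a'=a$. Put

$$\alpha=\frac L{L+a},\qquad \omega=\frac\epsilon{\epsilon+\gamma/\alpha},\qquad c=1-\beta\omega,\qquad w_0=\frac{a\omega^2}{L\Delta^2}.$$

Here $h=\gamma w>0$. Writing $z^+=a-w^+(y^+)^2$, formula (5.3) becomes

$$w^+=\frac{w_0-\alpha w}{c^2}+O(|y|). \tag{5.12}$$

The affine part has the fixed point $w_*=w_0/(c^2+\alpha)>0$. From $\gamma=\alpha\epsilon(1-\omega)/\omega$ and $a\bar s=\frac12\beta\Delta^2(L+a)$ we get

$$\gamma w_0\bar s=\tfrac12\beta\epsilon\omega(1-\omega).$$

Thus condition (5.2) at $w_*$ is

$$1-\frac{\beta\omega}2>\mu\left(1+\frac{\beta(1-\omega)}{2(c^2+\alpha)}\right). \tag{5.13}$$

As $\epsilon\to0$ we have $\omega\to0$ and $c\to1$. Since $\mu<1/2$ and $\alpha<1$, we can fix $\epsilon$ so that (5.13) holds and $\alpha<c^2$.

Let $W\subset(0,\infty)$ be a small compact interval centered at $w_*$ on which (5.2) holds. The affine part of (5.12) is a contraction toward $w_*$. So there is $\delta>0$ such that $w\in W$ and $0<y<\delta$ imply

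$$w^+\in W,\qquad 0<y^+\le\tfrac12(1+c)y.$$

The iteration is rejected, and the floor keeps the radius equal to $\Delta$. By the symmetry $z\mapsto-z$, the same argument applies at $a$. The conclusion follows by induction for all starting points $(-a+wy^2,y)$ with $w$ in the interior of $W$ and $0<y<\delta$. □

The factor $\alpha<1$ in (5.12) comes from the dependence of $D$ on the iterate. With $D=I$ the same calculation gives $\alpha=1$, and the fixed point repels. Thus it is the Coleman–Li scaling that makes this cycle attract an open set. Without the floor, Corollary 4.1 shows that every infinite run on the same function converges to a local minimizer.
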